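\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Prob}{Prob}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A polynomial time homotopy method for singular vectors of tensors\\ and for equations on a prescribed variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

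\begin{document}
\maketitle

\begin{abstract}
Let $X\subset\C^n$ be an irreducible cone, given as the component of a polynomial system through a known regular point. We describe a deterministic algorithm that solves fewer than $\dim X$ homogeneous equations on $X$ itself, avoiding all other components. On every input it reaches residual $\eps$ with a number of arithmetic operations polynomial in $\log(1/\eps)$ and in the input size, which includes the degrees and the logarithm of the condition of the known point. The same bound holds for intersecting projective varieties and for degeneracy loci of matrices of forms, when the dimension count forces a solution. It also holds for complex singular vector tuples of arbitrary tensors. For complex Gaussian tensors we obtain an approximate singular vector tuple in the sense of Smale in average polynomial time.
\end{abstract}

\section{Introduction}

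A nonzero vector $x\in\C^n$ is an \emph{eigenvector} of a tensor $A\in(\C^n)^{\otimes p}$ if the contraction $Ax^{p-1}$ is a multiple of $x$. Close relatives are generalized eigenvectors, for which $Ax^{p-1}$ is proportional to the contraction of a second tensor, and singular vector tuples \cite{Lim,FO}. All of them solve structured polynomial systems, and homotopy continuation is a standard way to compute them \cite{CHZ}.

Breiding \cite{Br}, building on the matrix case \cite{ABBCS}, proved that an eigenpair of a Gaussian tensor can be approximated in average polynomial time. His work addresses \cite[Open Problem 14]{BC}, which concerns the complexity of structured systems. He has to overcome two obstacles. The square system for eigenpairs has a solution that is not an eigenpair, and the homotopy must stay away from it. Moreover, the analysis needs a starting pair whose distribution is comparable to that of a uniformly chosen solution of a random input.

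For other structured problems both obstacles are more serious. The unwanted solutions fill whole components, and a suitable starting distribution may be unavailable. In this article we remove both obstacles for a large class of problems. One known point replaces the starting distribution, and the input is arbitrary.

\begin{thm}[Informal version of Theorem \ref{main}]
Suppose that one regular point of an irreducible projective variety is known, and that a dimension count forces a homogeneous system to have a zero on this variety. Then a point of the variety with residual $\eps$ can be computed in time polynomial in the input size and in $\log(1/\eps)$.
\end{thm}

The earlier polynomial bounds closest to ours are average bounds. They cover dense Gaussian systems \cite{BP,Lairez}, eigenpairs \cite{ABBCS,Br}, and random systems of low evaluation cost \cite{BCL}; see also \cite{JLR}. Worst-case versions of B\'ezout's theorem are studied as total search problems in \cite{AGR}. Linear sections of varieties are computed in \cite{JLV}, in the opposite regime of generic subspaces of small dimension. Describing a component by equations and points on it is the basic idea of numerical algebraic geometry \cite{SW}, but its algorithms track as many paths as the degree of the component. We know of no earlier polynomial bound for solving equations on a prescribed component, or for complex singular vector tuples.

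We work in the real number model of \cite{BCSS}. Arithmetic operations, comparisons and square roots have unit cost. Throughout, $0<\eps<\frac12$.

\begin{dfn}\label{size}
A polynomial map $F:\C^n\to\C^m$ has \emph{size at most $s$} if $n,m\le s$, if $F$ is given by a division-free straight-line program of length at most $s$, and if $\Norm{F(z)}\le(2+\Norm z)^s$ for all $z$.

A \emph{presentation of size $s$} of an irreducible variety $W\subset\C^N$ of codimension $c$ is a pair $(g,a)$. Here $g:\C^N\to\C^c$ has size at most $s$ and vanishes on $W$, the point $a\in W$ has norm at most $2^s$, and the $c$ singular values of $\mathrm Dg(a)$ are at least $2^{-s}$.
\end{dfn}

The number $s$ is part of the input, and it bounds all degrees. In a presentation, $W$ is the unique component of $\{g=0\}$ through $a$. Nothing is assumed about the other components, the singularities of $W$ or its degree. Every irreducible variety has a presentation of some size.

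Fix integers $1\le d_1,\dots,d_m\le s$ and let $\theta\in\C^\times$ act on $\C^n\times\C^m$ by
\begin{equation}\label{action}
\theta\cdot(x,y)=(\theta x,\theta^{d_1}y_1,\dots,\theta^{d_m}y_m).
\end{equation}
Our main result is the following.

\begin{thm}\label{main}
There is a deterministic algorithm for the following problem. The input is
\begin{itemize}
\item a presentation of size $s$ of an irreducible variety $W\subset\C^n\times\C^m$ that is invariant under \eqref{action} and has $\dim W>m$, and
\item a map $F=(F_1,\dots,F_m)$ of size at most $s$, where $F_i$ is a form of degree $d_i$ on $\C^n$.
\end{itemize}
The output is within distance $\eps$ of a point $(x,y)$ with
$$(x,y)\in W,\qquad \Norm x=1,\qquad \Norm{F(x)-y}\le\eps .$$
The number of operations is polynomial in $s$ and $\log(1/\eps)$.
\end{thm}

An exact solution exists because, in an ample vector bundle, a cone whose dimension is at least the rank meets every section \cite{FL2}. Theorem \ref{main} makes this effective for the bundle $\bigoplus_i\mathcal O(d_i)$. Here are its main special cases.

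\begin{cor}\label{cor}
Let $X\subset\C^n$ be an irreducible cone with a presentation $(g,a)$ of size $s$, and let all maps and degrees below have size at most $s$. In each case, $\poly(s,\log(1/\eps))$ operations suffice to compute a point within distance $\eps$ of a unit vector $x\in X$ with the stated property.
\begin{enumerate}
\item[(1)] If $F_1,\dots,F_m$ are forms of positive degrees and $m<\dim X$, then $\Norm{F(x)}\le\eps$.
\item[(2)] If $Y\subset\C^n$ is another irreducible cone with a presentation of size $s$, and $\dim X+\dim Y>n$, then $\dist(x,Y)\le\eps$.
\item[(3)] Let $A(x)$ be a $k\times l$ matrix whose $(i,j)$ entry is a form of degree $\alpha_i+\beta_j\ge1$. If $0\le\rho<\min\{k,l\}$ and $(k-\rho)(l-\rho)<\dim X$, then $A(x)$ is within distance $\eps$ of a matrix of rank at most $\rho$.
\item[(4)] Let $B(x)$ be an $m\times l$ matrix whose $(i,j)$ entry is a form of degree $d_i-e_j$. Suppose that $B$ has constant rank $\rho$ on $X\setminus\{0\}$, and that a specified $\rho\times\rho$ minor of $B(a)$ has modulus at least $2^{-s}$. If $m-\rho<\dim X$ and $F_i$ is a form of degree $d_i\geq 1$, then $\dist(F(x),\im B(x))\le\eps$.
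\end{enumerate}
\end{cor}

Part (2) is the projective dimension theorem. Part (3) is the existence theorem for degeneracy loci \cite{FL1}, for sums of line bundles. It finds, up to $\eps$, a matrix of rank at most $\rho$ in every space of $k\times l$ matrices of dimension greater than $(k-\rho)(l-\rho)$. Generic spaces of smaller dimension contain no nonzero matrix of that rank. With two columns and $\rho=1$, part (3) gives a generalized eigenvector of any pair of tensors. Part (4) finds a zero of a section of the vector bundle $\operatorname{coker}B$. The problem of \cite{Br} is the case $X=\C^n$, $B(x)=x$.

Singular vector tuples are zeros of a section of a bundle that is in general not ample, so they need a separate argument. Let $f(x_1,\dots,x_k)$ be homogeneous of degree $p_j\ge1$ in $x_j\in\C^{n_j}$, and put $p=\sum_jp_j$. Such an $f$ is a partially symmetric tensor of order $p$. Ordinary tensors have all $p_j=1$, and symmetric tensors have $k=1$. Put $F_j=p_j^{-1}\nabla_{x_j}f$. For a tuple $x$ of unit vectors let
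$$\res_f(x):=\Big(\sum_{j=1}^k\dist\big(F_j(x),\C x_j\big)^2\Big)^{1/2}.$$
The \emph{singular vector tuples} of $f$ are the zeros of $\res_f$; see \cite{FO}. For $k=1$ they are the eigenvectors.

\begin{thm}\label{sing}
There is a deterministic algorithm that, for every such $f$ of size at most $s$ with $2\le p\le s$, computes a tuple $x$ of complex unit vectors with $\res_f(x)\le\eps$. It uses $\poly(s,\log(1/\eps))$ operations.
\end{thm}

For random input this gives the kind of statement proved in \cite{Br}.

\begin{thm}\label{average}
Let $p\ge2$ and all $n_j\ge2$, and let $N$ be the dimension of the space of complex forms $f$ as above. Let $f$ be uniform on its Bombieri--Weyl unit sphere. There is a deterministic algorithm that almost surely returns an approximate singular vector tuple of $f$, that is, a tuple from which Newton's method converges quadratically at once (Definition \ref{approx}). Its average number of operations is polynomial in $N$.
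\end{thm}

\begin{rem}
The worst-case statements bound a residual, not the distance to an exact solution. The output is complex even for real input, and we do not control which solution is approached. In particular, we do not compute the spectral norm, which is NP-hard \cite{HL}. The exponents in our bounds are large, and we do not carry out an analysis of bit complexity.
\end{rem}

We now explain the idea. In Corollary \ref{cor}(1), the equations $F(x)=F(a)$ cut out a curve on $X$, or a larger set. By homogeneity, $F(x/\Norm x)$ is small at every point $x$ that is far out on this curve. So we need not reach a prescribed value of a homotopy parameter. It is enough to go far without changing components. The next theorem does this, and all the results above follow from it.

\begin{thm}[Effective maximum principle]\label{far}
Let $H(t,x):\C\times\C^m\to\C^m$ and $q:\C\times\C^m\to\C$ have size at most $s$, and put $\Delta:=q\det\partial_xH$. Suppose we are given a point $a$ and a number $R$ with
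$$H(a)=0,\qquad|\Delta(a)|\ge2^{-s},\qquad\max\{1,\Norm a\}\le R\le2^s.$$
Then a deterministic algorithm with $\poly(s)$ operations computes, to accuracy $2^{-s}$, a point $z$ with
$$H(z)=0,\qquad R\le\Norm z\le4R,\qquad|\Delta(z)|\ge\tfrac12|\Delta(a)|.$$
The point $z$ is joined to $a$ by a path in $\{H=0,\ \Delta\neq0\}$.
\end{thm}

The curve may have exponential degree and exponentially many branch points. The factor $q$ is at our disposal, and it serves to repel the path from unwanted solutions.

\subsection{Why a solver for general systems is not enough}

Suppose we had a fast solver for arbitrary square homogeneous systems. In Corollary \ref{cor}(3), the natural square system consists of the minors that border the upper left $\rho\times\rho$ block. All of these vanish when the first $\rho$ columns are dependent, whatever the rank of the matrix. Similarly, the singular vector equations of an ordinary tensor of order $k\ge3$ can be written as one eigenvector equation $F(x)=\lambda x$ in $x=(x_1,\dots,x_k)$. Every point $(x_1,0,\dots,0)$ solves it with $\lambda=0$. A general solver may return such points.

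The usual step size control is also unsuitable, because its cost is polynomial in a condition number that may be exponentially large here. We use Taylor steps whose length is a fixed fraction of the radius $r$ of the largest disc on which the current branch is holomorphic and stays in a given ball. Series-based trackers such as \cite{TVV} also estimate the distance to the nearest singularity, in order to choose safe steps along a given path. We use it to choose the path. The function $\log|\Delta|$ is harmonic along the curve, and $\log(1/r)$ is subharmonic, as in Hartogs' classical theorem on radii of convergence. The key observation is that the \emph{square} of $\log(2/r)$ gains an absolute constant, on average, at every step. Both logarithms have polynomial range, and this bounds the number of steps.

\subsection{Organization}
Section \ref{prelim} collects standard facts. Section \ref{geometry} brings the curve into a normal form, and Section \ref{potential} introduces the potential. In Section \ref{method} we state the algorithm and its analysis, and deduce Theorem \ref{far}, Theorem \ref{main} and Corollary \ref{cor}. Sections \ref{aux} and \ref{analysis} contain the postponed proofs. Section \ref{tuples} treats singular vector tuples.

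\section{Preliminaries and notation}\label{prelim}

Vectors carry the Hermitian norm, and linear and multilinear maps carry the operator norm. We write $\B_b$ for the closed ball of radius $b$ about the origin. Logarithms are natural. The symbol $\poly$ denotes a fixed polynomial, which may change from line to line.

If $F$ has size at most $s$, then Cauchy's estimate gives $\Norm{\mathrm DF(z)}\le(3+\Norm z)^s$, and a similar bound holds for $\mathrm D^2F$. Programs for derivatives come from the chain rule, and programs for determinants from \cite{Berk}. Hence derivatives, minors of Jacobians, and powers with exponent $\poly(s)$ have size $\poly(s)$. The same holds for compositions with affine maps whose coefficients are at most $2^{\poly(s)}$. A program can be run on power series truncated at order $K$, at an extra cost factor $O(K^2)$.

We use two classical inequalities. If $h$ is positive and harmonic on the disc $|\zeta|<r$, then
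\begin{equation}\label{harnack}
h(\zeta)\ge\frac{r-|\zeta|}{r+|\zeta|}\,h(0),\qquad|\nabla h(\zeta)|\le\frac{2h(\zeta)}{r-|\zeta|}
\end{equation}
(Harnack). If $P$ is a vector-valued polynomial of degree at most $K$, then
\begin{equation}\label{bernstein}
\max_{|\zeta|=\tau}\Norm{P'(\zeta)}\le\frac K\tau\max_{|\zeta|=\tau}\Norm{P(\zeta)}
\end{equation}
(Bernstein). A \emph{$\gamma$-net} of the unit circle is a set of $O(1/\gamma)$ points of the circle such that every point of the circle is within angle $\gamma$ of the set. One can be computed from the rational parametrization.

\begin{lemma}\label{contraction}
Let $\Phi:\C^m\to\C^m$ be polynomial with $\Norm{\mathrm D\Phi(v_0)^{-1}}\le1/\sigma$. Suppose that $\Norm{\mathrm D^2\Phi}\le\Gamma$ on the closed ball $U$ of radius $\sigma/(2\Gamma)$ about $v_0$, and that $\Norm{\Phi(v_0)}\le\sigma^2/(4\Gamma)$. Then $\Phi$ has exactly one zero in $U$, and its distance from $v_0$ is at most $2\Norm{\Phi(v_0)}/\sigma$. Each step of the iteration $v\mapsto v-\mathrm D\Phi(v_0)^{-1}\Phi(v)$, started at $v_0$, at least halves the distance to this zero.
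\end{lemma}

\begin{proof}
The iteration map is $\frac12$-Lipschitz on $U$. It moves $v_0$ by at most $\Norm{\Phi(v_0)}/\sigma$, which is at most half the radius of $U$. Apply the contraction principle.
\end{proof}

\section{Geometry of the continuation problem}\label{geometry}

We first send the branch points of the curve to infinity by adjoining the inverse of $\Delta$ as a new coordinate. The result is a curve of the following kind.

\begin{dfn}
Let $\ell\ge20$ be an integer and put $M:=e^\ell$. Let $G:\C\times\C^{m'}\to\C^{m'}$ be polynomial, with zero set $Z$. Write points as $w=(t,v)$, and let $\nu(w)$ be the last coordinate of $v$. We call $G$ \emph{$\ell$-tame} if it has size at most $\ell$ and satisfies the following.
\begin{enumerate}
\item[(T1)] $G$, $\mathrm DG$ and $\mathrm D^2G$ have norm at most $M$ on $\B_3$.
\item[(T2)] If $w\in\B_3$ and $\Norm{G(w)}\le1/M$, then $\partial_vG(w)$ is invertible and $\Norm{\partial_vG(w)^{-1}}\le M$.
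\item[(T3)] $|\nu|\ge1/M$ on $Z\cap\B_1$.
\end{enumerate}
\end{dfn}

\begin{lemma}\label{normal}
In the situation of Theorem \ref{far}, define, for $u\in\C\times\C^m$ and $\nu\in\C$,
$$G(u,\nu):=\Big(H(4Ru),\ 10\,\nu\,\frac{\Delta(4Ru)}{\Delta(a)}-1\Big).$$
Then $G$ is $\ell$-tame for some $\ell=\poly(s)$ with $\ell\ge s$. It vanishes at $w_0:=(a/(4R),1/10)$, and $\Norm{w_0}<\frac13$.
\end{lemma}

\begin{proof}
The map $G$ has size $\poly(s)$, which gives (T1). On $\B_3$, the functions $q(4Ru)$ and $\Delta(4Ru)$ are bounded by $2^{\poly(s)}$. On $Z$ we have $\nu=\Delta(a)/(10\Delta)$, which gives (T3).

Let $w\in\B_3$ with $\Norm{G(w)}\le\frac12$. The last component of $G$ shows that $|\Delta|\ge|\Delta(a)|/60$ at $4Ru$. Therefore $|\det\partial_xH|=|\Delta|/|q|\ge2^{-\poly(s)}$ there. The matrix $\partial_vG$ is block triangular, and
$$\det\partial_vG=(4R)^m\det(\partial_xH)\cdot10\,\Delta/\Delta(a).$$
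This has modulus at least $2^{-\poly(s)}$. Cramer's rule gives (T2). Finally, $\Norm{w_0}^2\le\frac1{16}+\frac1{100}<\frac19$.
\end{proof}

From now on $G$ is $\ell$-tame. Let $w=(t,v)\in Z$ with $\Norm w<1$. By (T2) and the implicit function theorem, there is a unique holomorphic germ $\zeta\mapsto\phi_w(\zeta)\in Z$ with $\phi_w(0)=w$ and first coordinate $t+\zeta$. We call it the \emph{branch} at $w$.

\section{The radius and the potential}\label{potential}

\begin{dfn}
The \emph{radius} $r(w)$ is the supremum of all $r$ such that $\phi_w$ extends holomorphically to the disc $|\zeta|<r$ with $\Norm{\phi_w}<1$. The \emph{potential} is
$$\Psi(w):=20\,\ell^2\log\frac1{|\nu(w)|}+\Big(\log\frac2{r(w)}\Big)^2.$$
\end{dfn}

\begin{lemma}\label{radius}
Let $w\in Z$ with $\Norm w<1$, and put $r=r(w)$.
\begin{enumerate}
\item[(1)] $(1-\Norm w)/(2M^2)\le r\le1$.
\item[(2)] There is $\zeta^*$ with $|\zeta^*|=r$ such that $r(\phi_w(\zeta))\le|\zeta^*-\zeta|$ for all $|\zeta|<r$.
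\item[(3)] $1-\Norm{\phi_w(\zeta)}\ge\frac{r-|\zeta|}{r+|\zeta|}\,(1-\Norm w)$ for all $|\zeta|<r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first coordinate $t+\zeta$ has modulus less than $1$ on the disc, so $r\le1$. By (T1) and (T2), we have $\Norm{\phi_w'}\le1+M^2\le2M^2$ there. Hence $\phi_w$ extends continuously to the closed disc, with values in $Z\cap\B_1$. By (T2) and the implicit function theorem, it extends holomorphically across every boundary point, and so to a larger disc.

By the maximality of $r$, there is $\zeta^*$ with $|\zeta^*|=r$ and $\Norm{\phi_w(\zeta^*)}=1$. The bound on $\phi_w'$ now gives (1). The branch at $\phi_w(\zeta)$ is $\xi\mapsto\phi_w(\zeta+\xi)$. Along the segment from $0$ to $\zeta^*-\zeta$ its norm tends to $1$, which proves (2).

For (3), apply \eqref{harnack} to $1-\Re\langle\phi_w,e\rangle$ for every unit vector $e$.
\end{proof}

For $w\in Z$ with $\Norm w\le\frac56$, Lemma \ref{radius}(1) and (T3) give
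\begin{equation}\label{range}
0<\log\frac2{r(w)}\le\log(24M^2)\le3\ell,\qquad0<\log\frac1{|\nu(w)|}\le\ell .
\end{equation}
The next proposition is the core of the method.

\begin{prop}\label{gain}
Let $w\in Z$ with $\Norm w\le\frac12$, and let $0.49\,r(w)\le\tau\le0.5\,r(w)$. Then $\Norm{\phi_w(\zeta)}\le\frac56$ for $|\zeta|=\tau$. Moreover, every $10^{-4}\ell^{-3}$-net of the unit circle contains a point $\omega$ with
$$\Psi(\phi_w(\tau\omega))\ge\Psi(w)+0.115 .$$
\end{prop}

\begin{proof}
The norm bound is Lemma \ref{radius}(3). Put $r=r(w)$, $\Lambda=\log(2/r)$ and $\kappa=\tau/r$. Define
$$h_1(\zeta):=-\log|\nu(\phi_w(\zeta))|,\qquad h_2(\zeta):=-\log|1-\zeta/\zeta^*|.$$
Both functions are harmonic on $|\zeta|<r$, the first because $\nu$ has no zero there. For $|\zeta|=\tau$ we have $|\zeta^*-\zeta|\le\frac32$. So Lemma \ref{radius}(2) and \eqref{range} give
$$0<\log\frac2{|\zeta^*-\zeta|}=\Lambda+h_2(\zeta)\le\log\frac2{r(\phi_w(\zeta))}\le3\ell .$$
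We may therefore square this inequality. It follows that $\Psi(\phi_w(\tau e^{i\vartheta}))$ is at least
$$\psi(\vartheta):=20\ell^2h_1(\tau e^{i\vartheta})+\big(\Lambda+h_2(\tau e^{i\vartheta})\big)^2.$$
On the circle $|\zeta|=\tau$, the mean of $h_1$ is $h_1(0)$ and the mean of $h_2$ is $0$. Since $h_2=\Re\sum_{j\ge1}(\zeta/\zeta^*)^j/j$, the mean of $h_2^2$ is
$$\frac12\sum_{j\ge1}\frac{\kappa^{2j}}{j^2}\ge\frac{\kappa^2}2\ge0.12 .$$
Thus the mean of $\psi$ is at least $\Psi(w)+0.12$.

It remains to pass to the net. We have $0<h_1\le\ell$, so by \eqref{harnack} the derivative of $h_1(\tau e^{i\vartheta})$ in $\vartheta$ has modulus at most $2\ell$. That of $h_2(\tau e^{i\vartheta})$ has modulus at most $\kappa/(1-\kappa)\le1$. Hence $|\psi'|\le40\ell^3+6\ell\le50\ell^3$. Moving from a maximum of $\psi$ to the nearest point of the net loses at most $0.005$.
\end{proof}

\section{The adaptive homotopy method}\label{method}

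\subsection{The algorithm}
We say that $\tilde w$ \emph{represents} $w\in Z$ if both have the same first coordinate and $\Norm{\tilde w-w}\le M^{-10}$. Put
$$\eta:=\frac1{2000\,\ell}.$$
The algorithm uses three subroutines, which are constructed in Section \ref{aux}.

\begin{prop}\label{subroutines}
Let $w\in Z$ with $\Norm w\le\frac56$. From a representative of $w$, each of the following can be computed with $\poly(\ell)$ operations:
\begin{enumerate}
\item[(1)] a representative of $\phi_w(\zeta)$, for any given $\zeta$ with $|\zeta|\le r(w)/2$;
\item[(2)] a number $\hat r$ with $(1-\eta)^3r(w)\le\hat r\le r(w)$;
\item[(3)] a number $\hat\Psi$ with $|\hat\Psi-\Psi(w)|\le0.02$.
\end{enumerate}
\end{prop}

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm Escape.}\\
\textbf{Input:} an $\ell$-tame map $G$ and a point $w_0\in Z$ with $\Norm{w_0}\le\frac12$.\\[2pt]
Put $\tilde w\leftarrow w_0$, and fix a $10^{-4}\ell^{-3}$-net $\Omega$ of the unit circle.\\
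\textbf{While} $\Norm{\tilde w}<\frac25$, with $w$ the point represented by $\tilde w$:
\begin{enumerate}
\item Compute $\hat r$ at $w$.
\item For each $\omega\in\Omega$, compute a representative of $\phi_w(\hat r\omega/2)$ and the value $\hat\Psi$ at this point.
\item Replace $\tilde w$ by a representative for which $\hat\Psi$ is largest.
\end{enumerate}
\textbf{Return} $\tilde w$.}}
\medskip

The following theorem is proved in Section \ref{analysis}.

\begin{thm}[Analysis of Escape]\label{escape}
Algorithm Escape halts after at most $420\,\ell^3$ iterations and $\poly(\ell)$ operations. Its output represents a point $w$ that is joined to $w_0$ by a path in $Z\cap\B_1$ and satisfies
$$\tfrac13\le\Norm w\le\tfrac56,\qquad|\nu(w)|\le2\,|\nu(w_0)|.$$
\end{thm}

\begin{proof}[Proof of Theorem \ref{far}]
Run Escape on the data of Lemma \ref{normal}. Let its output represent $w=(u,\nu)$, and put $z=4Ru$. We have $|\nu|\le\frac15$, so $|\Delta(z)|=|\Delta(a)|/(10|\nu|)\ge\frac12|\Delta(a)|$. Moreover,
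$$\Norm u^2\ge\frac19-\frac1{25}>\frac1{16},$$
so $R\le\Norm z\le4R$. On $Z$ we have $H=0$ and $\Delta\ne0$, which gives the path. The error in $z$ is at most $4RM^{-10}\le2^{-s}$.
\end{proof}

\subsection{Equations on a prescribed variety}

\begin{proof}[Proof of Theorem \ref{main}]
Let $(g,a)$ be the presentation, let $c$ be the codimension, and put $k=\dim W\ge m+1$. By Gram--Schmidt orthogonalization, compute unitary coordinates
$$z=(t,z',z'')\in\C\times\C^{k-1}\times\C^c$$
on $\C^n\times\C^m$ in which $\ker\mathrm Dg(a)=\{z''=0\}$. For $z=(x,y)$ put
$$E(z):=(F(x)-y,0,\dots,0)\in\C^{k-1}.$$
Let $b:=\Norm{E(a)}+1$. Choose $R\ge\Norm a$ with
$$R>b/\eps+(2+b/\eps)^s+b,\qquad\log R\le\poly(s,\log(1/\eps)).$$
For $0<\gamma\le1/(5R)$ consider the system
$$H(z):=\big(E(z)-E(a)+\gamma(z'-a'),\ g(z)\big),$$
which vanishes at $a$.

We first choose $\gamma$. Since $\partial_{z'}g(a)=0$, we have
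$$\det\partial_{(z',z'')}H(a)=\det\big(\partial_{z'}E(a)+\gamma I\big)\cdot\det\partial_{z''}g(a).$$
The second factor has modulus at least $2^{-sc}$. The first is a monic polynomial of degree $k-1$ in $\gamma$. The $k$ open discs of radius $1/(10kR)$ about the points $j/(5kR)$, $1\le j\le k$, are disjoint, so one of them contains no root. At its center the first factor has modulus at least $(10kR)^{-(k-1)}$. We find such a $\gamma$ by evaluating at the $k$ centers.

Now apply Theorem \ref{far} with $q=1$ and a size parameter $s'=\poly(s,\log(1/\eps))$. We obtain a point $z=(x,y)$. Along the path from $a$ to $z$ we have $g=0$, and $\mathrm Dg$ has rank $c$ because $\Delta\ne0$. So the path lies in the smooth locus of $\{g=0\}$. Distinct components do not meet in this locus. Hence $z\in W$.

From $\Norm z\le4R$ we get $\gamma\Norm{z'-a'}\le1$. Thus $H(z)=0$ implies
$$\Norm{F(x)-y}\le b.$$
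If $\Norm x\le b/\eps$, then $\Norm z\le b/\eps+(2+b/\eps)^s+b<R$, which is false. So $\Norm x>b/\eps>1$. Let $(\hat x,\hat y):=\Norm x^{-1}\cdot(x,y)$, using the action \eqref{action}. This point lies in $W$, and $\Norm{\hat x}=1$. Since all $d_i\ge1$,
$$\Norm{F(\hat x)-\hat y}\le\Norm x^{-1}\Norm{F(x)-y}\le\eps .$$
Near $z$, the rescaling map has a Lipschitz constant $2^{\poly(s,\log(1/\eps))}$ that does not depend on $s'$. Taking $s'$ large enough, the rescaled output is within $\eps$ of $(\hat x,\hat y)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Presentations of two varieties combine to a presentation of their product. For (1) take $W=X\times\{0\}$. For (2) take $W=X\times Y$ and $F(x)=x$.

For (3) take $W=X\times Y$ and $F=A$, where $Y$ is the variety of $k\times l$ matrices of rank at most $\rho$. It is irreducible of codimension $(k-\rho)(l-\rho)$, so $\dim W>kl$. It is invariant under scaling rows and columns, so $W$ is invariant under \eqref{action}. To present $Y$, take the point $\operatorname{diag}(I_\rho,0)$ and the minors that border the upper left $\rho\times\rho$ block. Their differentials at this point are the coordinate functions $y_{ij}$ with $i,j>\rho$.

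For (4) let $W$ be the closure of
$$\{(x,y)\mid x\in X\setminus\{0\},\ y\in\im B(x)\}.$$
This set is a vector bundle over $X\setminus\{0\}$, and it is closed in $\{x\neq0\}$. So $W$ is irreducible, $\dim W=\dim X+\rho>m$, and every $(x,y)\in W$ with $x\ne0$ has $y\in\im B(x)$. Invariance follows from
$$B(\theta x)=\operatorname{diag}(\theta^{d_i})\,B(x)\operatorname{diag}(\theta^{-e_j}).$$
Present $W$ at $(a,0)$ by $g$ and the $m-\rho$ minors of $[B(x),y]$ that border the specified minor with the column $y$ and one further row. At $(a,0)$ these minors have zero derivative in $x$. Their derivative in $y$ contains a diagonal block whose entries are, up to sign, the specified minor. So all singular values of the Jacobian are at least $2^{-s}$.
\end{proof}

\section{Auxiliary results}\label{aux}

In this section we prove Proposition \ref{subroutines}.

\subsection{Moving between nearby level curves}

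\begin{lemma}\label{shadow}
Let $w\in\B_2$ and $c\in\C^{m'}$ with $\Norm{G(w)},\Norm c\le M^{-4}$. Within distance $1/(2M^2)$ of $w$ there is exactly one point $\pi_c(w)$ that has the same first coordinate as $w$ and satisfies $G(\pi_c(w))=c$. We have
$$\Norm{\pi_c(w)-w}\le2M\Norm{G(w)-c}.$$
If $w$ depends holomorphically on a parameter, then so does $\pi_c(w)$. A point with the same first coordinate and within $M^{-10}$ of $\pi_c(w)$ can be computed with $\poly(\ell)$ operations.
\end{lemma}

\begin{proof}
Apply Lemma \ref{contraction} to $v\mapsto G(t,v)-c$, with $\sigma=1/M$ and $\Gamma=M$. Its hypothesis holds because $2M^{-4}\le1/(4M^3)$. The iterates are holomorphic in the parameter and converge uniformly. The stated accuracy needs $O(\ell)$ iterations.
\end{proof}

\subsection{The Taylor polynomial determines the radius}

Let $\tilde w$ represent $w\in Z$, where $\Norm w\le\frac56$. Put $r=r(w)$ and $c:=G(\tilde w)$, so that $\Norm c\le M^{-9}$. By (T2), the level curve $\{G=c\}$ has a unique branch through $\tilde w$ with first coordinate $t+\zeta$. Let $P(\zeta)$ be its Taylor polynomial of degree $K:=12\ell/\eta$. Then
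\begin{equation}\label{order}
G(P(\zeta))=c+O(\zeta^{K+1}),\qquad(1-\eta)^K\le M^{-12}.
\end{equation}
We compute $P$ one coefficient at a time. Each coefficient needs one evaluation of $G$ on truncated series and one linear solve with $\partial_vG(\tilde w)$. So $P$ costs $\poly(\ell)$ operations.

A truncated series could miss a singularity of the branch. Part (2) of the next lemma rules this out.

\begin{lemma}\label{taylor}
\begin{enumerate}
\item[(1)] For $|\zeta|\le(1-\eta)r$ we have $\Norm{P(\zeta)-\phi_w(\zeta)}\le M^{-7}$ and $\Norm{P(\zeta)}\le1-\eta/32$.
\item[(2)] If $\Norm{P(\zeta)}\le1-\eta/64$ for all $|\zeta|=\tau$, then $r\ge(1-\eta)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma \ref{shadow}, the map $\tilde\phi:=\pi_c\circ\phi_w$ is holomorphic on $|\zeta|<r$ and within $2M^{-8}$ of $\phi_w$. By uniqueness, $\tilde\phi(0)=\tilde w$. Hence $P$ is the Taylor polynomial of $\tilde\phi$. Since $\Vert\tilde\phi\Vert\le2$, Cauchy's estimate gives, for $|\zeta|\le(1-\eta)r$,
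$$\Vert P(\zeta)-\tilde\phi(\zeta)\Vert\le2(1-\eta)^{K+1}/\eta\le M^{-11}.$$
This proves the first bound. By Lemma \ref{radius}(3), $\Norm{\phi_w(\zeta)}\le1-\eta/12$ on the same disc, and the second bound follows.

(2) By the maximum principle, the hypothesis holds on the disc $|\zeta|\le\tau$. There $G\circ P-c$ has norm at most $2M$, and it vanishes to order $K+1$ at $0$. The Schwarz lemma and \eqref{order} give
$$\Norm{G(P(\zeta))}\le M^{-9}+2M^{-11}\le2M^{-9}\qquad\text{for }|\zeta|\le(1-\eta)\tau.$$
By Lemma \ref{shadow}, $\pi_0\circ P$ is a holomorphic map from this smaller disc to $Z$, with first coordinate $t+\zeta$. It is within $4M^{-8}<\eta/64$ of $P$, so its norm is less than $1$. Its value at $0$ is $\pi_0(\tilde w)=w$. Hence it extends $\phi_w$, and $r\ge(1-\eta)\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{subroutines}]
(1) By Lemma \ref{taylor}(1), $P(\zeta)$ is within $M^{-7}$ of $\phi_w(\zeta)$, and so $\Norm{G(P(\zeta))}\le M^{-6}$. By the uniqueness in Lemma \ref{shadow}, $\pi_0(P(\zeta))=\phi_w(\zeta)$. That lemma also computes a representative.

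(2) Fix an $\eta/(64K)$-net of the unit circle. Call $\tau>0$ \emph{accepted} if $\Norm{P(\tau\omega)}\le1-\eta/32$ for all $\omega$ in the net. By \eqref{bernstein}, the maximum of $\Norm{P(\tau\omega)}$ over the net is at least $1-\eta/64$ times the maximum over the circle. Since $1-\eta/32\le(1-\eta/64)^2$, an accepted $\tau$ satisfies the hypothesis of Lemma \ref{taylor}(2). Hence $\tau\le r/(1-\eta)$. By Lemma \ref{taylor}(1), every $\tau\le(1-\eta)r$ is accepted.

Let $\tau$ be the first accepted term of the sequence $1,(1-\eta),(1-\eta)^2,\dots$. Then
$$(1-\eta)^2r\le\tau\le r/(1-\eta),$$
and $\hat r:=(1-\eta)\tau$ is as required. By \eqref{range}, only $O(\ell/\eta)$ terms are tested.

(3) Replacing $r$ by $\hat r$ changes $\log(2/r)$ by at most $4\eta$. By \eqref{range}, it changes the square by at most $25\eta\ell=0.0125$. By (T3), replacing $\nu(w)$ by $\nu(\tilde w)$ changes the first term of $\Psi$ by at most $40\ell^2M^{-9}<0.001$. Both logarithms have arguments between $M^{-4}$ and $M^4$. With $\poly(\ell)$ operations they can be evaluated accurately enough to add an error of at most $0.005$.
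\end{proof}

\section{Complexity analysis}\label{analysis}

\begin{proof}[Proof of Theorem \ref{escape}]
When the loop is entered, the represented point $w$ has norm at most $\frac12$. By Proposition \ref{subroutines}(2), the step length $\tau=\hat r/2$ lies between $0.49\,r(w)$ and $0.5\,r(w)$. By Proposition \ref{gain}, all candidates have norm at most $\frac56$, so the subroutines apply to them. Moreover, one candidate has potential at least $\Psi(w)+0.115$. The selected candidate $w'$ therefore satisfies
$$\Psi(w')\ge\Psi(w)+0.115-2\cdot0.02>\Psi(w)+\tfrac1{20}.$$
It is joined to $w$ by the image of a segment under $\phi_w$, which is a path in $Z\cap\B_1$.

By \eqref{range}, we have $0\le\Psi\le20\ell^3+9\ell^2\le21\ell^3$ at all visited points. So there are at most $420\ell^3$ iterations. Each one makes $O(\ell^3)$ calls to the subroutines.

At termination $\Norm{\tilde w}\ge\frac25$, so $\Norm w\ge\frac13$. Finally, $\Psi(w)\ge\Psi(w_0)$, and the second term of $\Psi$ lies between $0$ and $9\ell^2$. Hence
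$$\log\frac{|\nu(w)|}{|\nu(w_0)|}\le\frac9{20}<\log2.\qedhere$$
\end{proof}

\section{Singular vector tuples}\label{tuples}

\subsection{Proof of Theorem \ref{sing}}

Write $x=(x_1,\dots,x_k)$ and $F=(F_1,\dots,F_k)$. Let $\xi_j$ be the first coordinate of $x_j$. Let $x^0$ be the tuple of first standard basis vectors, and choose $\lambda_0$ with
$$\Norm{\mathrm DF(x^0)}+1\le\lambda_0\le2^{\poly(s)}.$$
We follow the curve
$$H(\lambda,x):=F(x)-\lambda x-y=0,\qquad y:=F(x^0)-\lambda_0x^0,$$
starting at $a=(\lambda_0,x^0)$. Here $\lambda$ plays the role of $t$. Note that $|\det\partial_xH(a)|\ge1$.

Far points of this curve may have blocks of very different sizes, and then they need not give singular vector tuples. We show that the monomial
$$q_0:=\lambda^3\prod_{j=1}^k\xi_j^{2p_j}$$
is small at all such points. Let $1\le C\le2^{\poly(s)}$ bound $\Norm y$, and also $\Norm F$ on tuples of unit vectors. Put
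$$L:=\log(2C/\eps),\qquad\Theta:=(k+1)\,e^{(4p+2)L}.$$

\begin{lemma}\label{barrier}
Let $z=(\lambda,x)$ satisfy $H(z)=0$ and $q_0(z)\ne0$. Put $\hat x_j=x_j/\Norm{x_j}$. Then
$$\res_f(\hat x)\le\eps/2\qquad\text{or}\qquad|q_0(z)|\le\Theta/\Norm z .$$
\end{lemma}

\begin{proof}
Put
$$l=\log|\lambda|,\qquad\alpha_j=\log\Norm{x_j},\qquad S=\sum_jp_j\alpha_j,\qquad\beta_j=S-\alpha_j.$$
By homogeneity, $F_j(x)=e^{\beta_j}F_j(\hat x)$. The equation $F_j(x)-\lambda x_j=y_j$ therefore gives
\begin{equation}\label{two}
\dist(F_j(\hat x),\C\hat x_j)\le e^{-\beta_j}\Norm{y_j},\qquad l+\alpha_j\le\max\{\beta_j,0\}+L .
\end{equation}
If all $\beta_j\ge L$, then $\res_f(\hat x)\le Ce^{-L}=\eps/2$.

Suppose instead that $\beta_i<L$ for some $i$. Then \eqref{two} gives
$$S+l=\beta_i+(\alpha_i+l)\le3L.$$
Consider any $j$. If $\beta_j\le0$, then $\alpha_j\le L-l$. If $\beta_j>0$, then $2\alpha_j\le S-l+L\le4L-2l$. In both cases $\alpha_j\le2L-l$, and so $S\le p(2L-l)$. We now have two bounds:
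$$2S+3l\le6L+l,\qquad2S+3l\le4pL-(2p-3)\,l .$$
Use the first if $l\le0$ and the second if $l>0$. Since $p\ge2$, we obtain
$$\log|q_0(z)|\le2S+3l\le4pL-|l|.$$
On the other hand, $\Norm z\le(k+1)e^{2L+|l|}$. Together these bounds give $|q_0(z)|\le\Theta/\Norm z$.
\end{proof}

Choose an integer $J=\poly(s)$ with $|\det\partial_xH(z)|\le\Norm z^J$ for $\Norm z\ge2$. Put $q:=q_0^{J+1}$. Then $|\Delta(a)|\ge1$. Apply Theorem \ref{far} with a radius $R>\max\{\Norm a,2\Theta^{J+1}\}$. Both $\log R$ and the size parameter can be taken to be $\poly(s,\log(1/\eps))$.

The resulting point has $|\Delta(z)|\ge\frac12$ and $\Norm z\ge R$. The second alternative of Lemma \ref{barrier} would give
$$|\Delta(z)|\le\Theta^{J+1}/\Norm z<\tfrac12.$$
Hence $\res_f(\hat x)\le\eps/2$.

Finally, $|\Delta(z)|\ge\frac12$ and $\Norm z\le4R$ imply $\Norm{x_j}\ge2^{-\poly(s,\log(1/\eps))}$ for all $j$. So if the size parameter is large enough, normalizing the blocks of the computed approximation of $z$ gives a tuple with residual at most $\eps$. \qed

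\subsection{Proof of Theorem \ref{average}}

Let $\Norm f=1$ and let $x$ be a tuple of unit vectors. Put $T_x:=\prod_jx_j^\perp$, using Hermitian orthogonal complements. This is an affine chart of $\PP:=\prod_j\PP^{n_j-1}$. Consider the square system
$$\Phi_x(v,\mu):=\big(F_j(x+v)-\mu_j(x_j+v_j)\big)_{j=1}^k,\qquad(v,\mu)\in T_x\times\C^k.$$
Its zeros are the singular vector tuples in this chart. Let $\chi_0:=(0,\lambda)$, where $\lambda_jx_j$ is the orthogonal projection of $F_j(x)$ to $\C x_j$. Then $\Norm{\Phi_x(\chi_0)}=\res_f(x)$.

\begin{dfn}\label{approx}
The tuple $x$ is an \emph{approximate singular vector tuple} of $f$ if there is a zero $\chi$ of $\Phi_x$ such that the Newton iterates $\chi_i$ of $\chi_0$ satisfy $\Norm{\chi_i-\chi}\le2^{1-2^i}\Norm{\chi_0-\chi}$ for all $i$.
\end{dfn}

We have $N\ge p$ and $N\ge\sum_jn_j$, so $f$ has size $\poly(N)$. Fix $2\le\Gamma\le2^{\poly(N)}$ that bounds $\mathrm D\Phi_x$ and $\mathrm D^2\Phi_x$ on the unit ball about $\chi_0$, for all $x$ and $f$. Let $\sigma(x)\le\Gamma$ be the smallest singular value of $\mathrm D\Phi_x(\chi_0)$.

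\medskip\noindent\emph{The algorithm.}
For $\eps=2^{-2},2^{-3},\dots$, compute $x$ with $\res_f(x)\le\eps$ by Theorem \ref{sing}. Stop as soon as
\begin{equation}\label{test}
\sigma(x)^2>16\,\Gamma\eps .
\end{equation}
This condition can be tested by a Cholesky factorization.

If \eqref{test} holds, Lemma \ref{contraction} gives a zero $\chi$ within distance $\sigma/(8\Gamma)$ of $\chi_0$. On the ball of radius $\sigma/(4\Gamma)$ about $\chi_0$, the inverse of $\mathrm D\Phi_x$ has norm at most $4/(3\sigma)$. By induction, the Newton iterates stay in this ball and satisfy
$$\Norm{\chi_{i+1}-\chi}\le\frac\Gamma\sigma\Norm{\chi_i-\chi}^2.$$
So $x$ is an approximate singular vector tuple.

It remains to bound the probability that \eqref{test} fails. We use a standard volume argument. Let $D=\dim\PP$, and let $\operatorname{vol}$ be the unitarily invariant probability measure on $\PP$.

\begin{lemma}\label{volume}
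For $\delta>0$, the expectation of $\operatorname{vol}\{\res_f\le\delta\}$ is at most $2^{\poly(N)}\delta^{2D}$.
\end{lemma}

\begin{proof}
First let $f$ be standard complex Gaussian, and fix $x$. By unitary invariance of the Bombieri--Weyl product,
$$F_j(x)=f(x)\,\overline{x_j}+p_j^{-1/2}g_j .$$
Here $f(x)$ is a standard Gaussian scalar, $g_j$ is standard Gaussian in $\overline{x_j}^{\perp}$, and all of these are independent. The orthogonal projection $\overline{x_j}^{\perp}\to x_j^\perp$ has determinant of modulus $\kappa_j:=|x_j^Tx_j|$.

Fix $i$. The covariance of $F_i(x)$ is at least $p_i^{-1}I$, so its projection to $x_i^\perp$ has density at most $p_i^{n_i}$. Given $f(x)$ and $g_i$, the projections of the other $F_j(x)$ to $x_j^\perp$ are independent, with densities at most $p_j^{n_j}\kappa_j^{-2}$. Hence
$$\Prob\{\res_f(x)\le\delta\}\le2^{\poly(N)}\delta^{2D}\prod_{j\ne i}\kappa_j^{-2}.$$
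Taking the geometric mean over $i$, we may replace the product by $\prod_j\kappa_j^{-2+2/k}$.

Now let $x_j$ be uniform on the unit sphere. The number $\kappa_j$ is the difference of the two eigenvalues of the Gram matrix of $\Re x_j$ and $\Im x_j$. This is a real $2\times2$ Wishart matrix with $n_j$ degrees of freedom, normalized to trace one. The joint density of its eigenvalues is proportional to $|\lambda_1-\lambda_2|(\lambda_1\lambda_2)^{(n_j-3)/2}$; see \cite[Section 3.2]{Muirhead}. Therefore
$$\Prob\{\kappa_j\le t\}=1-(1-t^2)^{(n_j-1)/2}\le n_jt^2,$$
and the expectation of $\kappa_j^{-2+2/k}$ is at most $n_jk$. Integrating over $x$ proves the bound for Gaussian $f$.

The norm of a Gaussian $f$ is independent of $f/\Norm f$, and it is at most $2\sqrt N$ with probability at least $\frac34$. So passing to the sphere replaces $\delta$ by $2\sqrt N\delta$ and costs a factor $\frac43$.
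\end{proof}

Let $\eps\le1/(256\,\Gamma)$, and suppose that some $x$ with $\res_f(x)\le\eps$ violates \eqref{test}. Then there is a unit vector $(v,\mu)$ with
$$\Norm{\mathrm D\Phi_x(\chi_0)(v,\mu)}\le4\sqrt{\Gamma\eps}\le\tfrac14.$$
Since $\Norm{\mathrm D\Phi_x(\chi_0)(0,\mu)}=\Norm\mu$, we get $\Norm\mu\le\frac14+\Gamma\Norm v$. Hence $\Norm v\ge1/(2\Gamma)$.

Let $\zeta\in\C$ with $|\zeta|\le\sqrt\eps$, and let $v'\in T_x$ be orthogonal to $v$ with $\Norm{v'}\le\eps$. Taylor's formula gives
$$\Norm{\Phi_x\big(\chi_0+\zeta(v,\mu)+(v',0)\big)}\le\eps+4\sqrt\Gamma\,\eps+\Gamma\eps+2\Gamma\eps\le8\Gamma\eps .$$
The blocks of $x+\zeta v+v'$ have norm at least $1$. So after normalizing them, the residual is at most $8\Gamma\eps$.

In the chart $T_x$, these points fill the product of a disc of radius at least $\sqrt\eps/(2\Gamma)$ and a ball of radius $\eps$ in $\C^{D-1}$. The density of $\operatorname{vol}$ on the unit ball of the chart is at least $2^{-\poly(N)}$. Thus
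$$\operatorname{vol}\{\res_f\le8\Gamma\eps\}\ge2^{-\poly(N)}\eps^{2D-1}.$$
By Lemma \ref{volume} and Markov's inequality, this event has probability at most $2^{\poly(N)}\eps$. The same bound is trivial for $\eps>1/(256\,\Gamma)$.

So the round with $\eps=2^{-i}$ is reached with probability at most $\min\{1,2^{\poly(N)-i}\}$. It costs $\poly(N,i)$ operations. Summing over $i$ shows that the algorithm halts almost surely and has average cost $\poly(N)$. \qed

\end{document}
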